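# A Sharp Smoothness Threshold for First-Order Conditions in Stackelberg Chains with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clausen and Strub (2020) establish a Stackelberg leader's first-order condition when demand is strictly concave, costs are convex, and both are twice differentiable. How smooth must demand be if the chain of followers can be arbitrarily long? We answer this for identical quadratic costs and demand close to linear. Measure closeness by bounding the $j$-th derivative of the error in the demand slope by $\varepsilon L^j(j!)^s$. If $s<3$ and $\varepsilon$ is small, then every firm's first-order condition holds, however many firms there are. If $s>3$, then for every $\varepsilon$ some strictly concave demand function obeys the bounds, yet all but a bounded number of firms choose quantities at which their followers' response jumps.

**Keywords:** first-order conditions; nested optimization; Stackelberg problems; Gevrey classes

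## 1 Introduction

A firm that moves before its rivals must include their reaction in its marginal revenue. That reaction solves another optimization problem, so its differentiability has to be proved. Clausen and Strub (2020, Theorem 1) prove it for a Stackelberg duopoly, using two derivatives of the primitives. The follower's policy may have kinks, but the leader never chooses one.

We ask how far this conclusion extends when the follower has followers of its own. Each level of nesting uses up one derivative of demand, so it is natural to try infinitely differentiable demand. This turns out to be insufficient. What matters is how fast the derivatives grow, and we find the critical rate.

**Results.** There are $n$ firms, which move one at a time and have cost $\gamma y^2/2$. Demand $Q$ is close to the linear function $1-p$, in the sense that $Q(0)=1$ and
$$\Big|\frac{d^j}{dp^j}\big(Q'(p)+1\big)\Big|\le \varepsilon L^j(j!)^s\qquad\text{for all } j\ge0 .$$
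The exponent $s$ is called the Gevrey order. Analytic functions have order 1, and larger orders allow rougher smooth functions.

*Below order 3*, a single $\varepsilon>0$ works for all $n$. The equilibrium is unique, every first-order condition holds, and the price is asymptotic to $\gamma/n$.

*Above order 3*, no $\varepsilon$ works. We construct a strictly concave demand function, independent of $n$, for which all but a bounded number of firms maximize profit at a discontinuity. This happens in every pure-strategy subgame-perfect equilibrium. In Clausen and Strub's terminology these choices are worse-than-differentiable, so no refinement of their recipe can supply first-order conditions. The price also stays bounded away from zero as $n$ grows.

*At order 3*, the first conclusion holds for small $L$ and the second for large $L$.

The exponent has a simple source. A firm with $k$ followers passes an error in the slope of their response on to its predecessor with a weight of about $p/k^2$, where $p$ is the price. The $j$-th derivative of demand must pass through $j$ different firms, so it arrives with weight about $p^j/(j!)^2$. With at least $j$ firms, the price is at most about $\gamma/j$, which supplies a third factorial.

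**Techniques.** The positive result uses norms in which each remaining firm pays for one derivative. Norms that weaken along an iteration are familiar from abstract Cauchy–Kovalevskaya theorems (Nirenberg, 1972). The link between infinite products of first-order operators and Gevrey classes is also classical (Komatsu, 1973).

The negative result uses Clausen and Strub's main ingredient, differentiable support functions, to produce jumps. We pass a support function up the chain, arguing at the first point of contact as in comparison proofs for viscosity solutions (Crandall and Lions, 1983). The argument does not require the policies to be continuous.

**Earlier work.** Boyer and Moreaux (1986) and Anderson and Engers (1992) study tractable Stackelberg chains. Robson (1990) obtains a competitive limit by shrinking firms relative to the market, whereas we hold technology and demand fixed. Badev, Pavlov and Zlatanov (2026) analyze long chains with quadratic costs and exactly linear demand.

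We take the idea of inverting best responses from Hinnosaar (2024); see also Kahana and Klunover (2018). Hinnosaar's characterization covers constant marginal costs, under a regularity condition on the inverted responses. Hinnosaar (2021) shows that small oscillations in demand can move the leader's quantity substantially while first-order conditions remain in force. We know of no earlier result that identifies the smoothness needed for these conditions to hold at every depth.

**Outline.** Section 2 sets up the game and proves the lemmas. Section 3 applies them on each side of the threshold, and Section 4 concludes. Appendix A proves a lemma that places the jumps on the equilibrium path.

## 2 Techniques

### 2.1 Backward Induction

**Model.** Fix $\gamma>0$. A *demand function* is a $C^\infty$ function $Q:[0,2]\to\mathbb R$ with $Q(0)=1$, $Q'<0$ and $Q(2)\le0$. We usually describe it by $R=1-Q$. Its distance from linear demand is
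$$d_{s,L}(Q)=\sup_{j\ge0}\ \max_{p\in[0,2]}\frac{|e^{(j)}(p)|}{L^j(j!)^s},\qquad\text{where } e=R'-1 .$$

The $n$ firms move in order and observe earlier outputs. A firm's *residual* $r$ is one minus the output of its predecessors. It chooses $y\in[0,r]$, since any larger output would sell for nothing and make a loss. This leaves the residual $x=r-y$. The price $p$ clears the market, and the firm earns $py-\gamma y^2/2$. *Equilibrium* means pure-strategy subgame-perfect equilibrium.

Let $P$ be inverse demand, and let $f(y)$ be the total output of a firm's followers. The firm's *first-order condition holds* if $f$ is differentiable at its equilibrium choice and
$$P+P'\cdot(1+f'(y))\,y=\gamma y .$$

We define the price $p_k(r)$ that results when $k$ firms remain and the residual is $r\in[0,1]$. Let $p_0=R^{-1}$. A firm with $k$ followers solves
$$\max_{0\le x\le r}\ (r-x)\,p_k(x)-\tfrac\gamma2(r-x)^2 .\tag{1}$$
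Set $p_{k+1}(r)=p_k(x)$, where $x$ is the largest maximizer. The first lemma shows that these functions describe every equilibrium.

**Lemma 1.**

*(i) Each $p_k$ is well defined, nondecreasing, right-continuous, and zero only at $r=0$. For $r>0$, all maximizers of (1) lie in $(0,r)$. Moreover $p_{k+1}\le p_k$, and the range of $p_{k+1}$ is contained in that of $p_k$.*

*(ii) Equilibria exist. In any equilibrium, a subgame with $k$ firms and residual $r>0$ has a price in $[p_k(r-),p_k(r)]$. A firm with $k$ followers and residual $r>0$ chooses a maximizer $x$ of (1), and the resulting price is $p_k(x)$.*

*Proof.* (i) Suppose $p_k$ has the properties in the first sentence. The objective in (1) is upper semicontinuous, so it has a largest maximizer. If $r>0$, a small output earns a positive profit, which excludes $x=0$ and $x=r$.

Raising $r$ to $r'$ adds $(r'-r)(p_k(x)+\gamma x)$ to the objective, plus a constant. This is strictly increasing in $x$. So every maximizer at $r'$ is at least as large as every maximizer at $r$.

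As $r'\downarrow r$, the largest maximizers decrease to a limit. By right-continuity of $p_k$, this limit is a maximizer at $r$, and hence the largest one. So $p_{k+1}$ is nondecreasing and right-continuous. The other claims follow from $p_{k+1}(r)=p_k(x)$.

(ii) Always choosing the largest maximizer is an equilibrium. Now take any equilibrium, and suppose the price bounds hold for $k$ firms, as they do for $k=0$. A firm with $k$ followers then earns at most the value of (1). It can approach this value by leaving slightly more than a maximizer. So it must earn exactly this value, which requires a maximizer $x$ and the price $p_k(x)$. Monotonicity of maximizers gives $p_{k+1}(r-)\le p_k(x)\le p_{k+1}(r)$. $\square$

**Inverted responses.** Let $\Phi(u)=u/(1+\gamma u)$. Wherever the expressions make sense, define
$$R_0=R,\qquad R_{k+1}(p)=R_k(p)+p\,\Phi(R_k'(p)).\tag{2}$$
For linear demand, $R_k(p)=u_kp$, where $u_0=1$ and $u_{k+1}=u_k+\Phi(u_k)$. This increasing sequence satisfies
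$$\frac{k+1}{1+\gamma}\le u_k\le1+\frac k\gamma,\qquad u_{k+1}\le2u_k,\qquad u_k\sim\frac k\gamma .\tag{3}$$

We call $R$ *regular on* $[0,\ell]$ if, for every $k$,
$$|R_k'(p)-u_k|\le\frac1{2+2\gamma}\qquad\text{whenever } 0\le p\le\ell \text{ and } u_kp\le4 .\tag{4}$$
On this range of prices, (4) ensures that $R_{k+1}$ is defined and that $u_k/2<R_k'<3u_k/2$. Also $R_k(0)=0$.

**Lemma 2.** *Let $R$ be regular on $[0,\ell]$.*

*(i) If $p=p_k(r)<\ell$, then $u_kp\le2$ and $R_k(p)=r$.*

*(ii) If $x$ maximizes (1) at $r>0$ and $p=p_k(x)<\ell$, then $p_k$ is smooth near $x$, the output is $r-x=p\,\Phi(R_k'(p))$, and $R_{k+1}(p)=r$.*

*Proof.* Part (i) is clear when $k=0$ or $r=0$. Assume it for $k$, and take $x$ as in (ii). By Lemma 1, $x$ is interior and $p_k<\ell$ near $x$. So $p_k$ is the inverse of $R_k$ there.

Differentiating (1) gives $p-\gamma y=y/R_k'(p)$ for $y=r-x$. Hence $y=p\,\Phi(R_k'(p))$ and $r=R_{k+1}(p)$, which proves (ii). Since $u_{k+1}p\le2u_kp\le4$, inequality (4) gives $1\ge r\ge u_{k+1}p/2$. This proves (i) for $k+1$. $\square$

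### 2.2 Counting Derivatives

Recursion (2) loses a derivative at each step. The next lemma controls all of these losses at once.

**Lemma 3.** *There are constants $A,B$, depending only on $\gamma$, such that $R$ is regular on $[0,\ell]$ provided that, for every $n\ge0$,*
$$\sum_{j=0}^n\frac{(Ap)^j}{(j!)^2}\,|e^{(j)}(p)|\le\frac1{B(2+2\gamma)}\qquad\text{whenever } 0\le p\le\ell\text{ and } u_np\le4 .\tag{5}$$

*Proof.* Put $\sigma_k=1+\gamma u_k$, $v_k=\gamma(R_k'-u_k)$ and $w_k=\sigma_k+v_k$. Let $\iota$ be the identity function. Differentiating (2) gives
$$v_{k+1}=v_k+\frac{v_k}{\sigma_kw_k}+\frac{\iota\,v_k'}{w_k^2}.\tag{6}$$
The products $B_k=\prod_{i\ge k}(1+4/\sigma_i^2)$ converge by (3). Set $B=B_0$ and $A=4\pi^2B(1+1/\gamma)^2$.

Fix $n$ and $p$ as in (5), and define the weights
$$t_k=\frac{4pB_{k+1}}{\sigma_k^2}=p\,(B_k-B_{k+1}).$$
For a function $F$ that is smooth near $p$, and for $0\le k\le n$, let
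$$|F|_k=\sum_{J\subseteq\{k,\dots,n-1\}}\Big(\prod_{i\in J}t_i\Big)\,\big|F^{(|J|)}(p)\big| .$$
Then $|F|_n=|F(p)|$, and
$$|FG|_k\le|F|_k|G|_k,\qquad |\iota|_k\le pB_k,\qquad |F|_k=|F|_{k+1}+t_k|F'|_{k+1}\quad(k<n).$$
The first property follows from Leibniz's rule, written as $(FG)^{(|J|)}=\sum_{I\subseteq J}F^{(|I|)}G^{(|J\setminus I|)}$. The second is a telescoping sum. The third sorts the sets $J$ by whether they contain $k$.

Suppose that $k<n$ and $|v_k|_k\le1/2$. Then $w_k(p)>0$, so $v_{k+1}$ is defined near $p$. The identity $1/w_k=1/\sigma_k-v_k/(\sigma_kw_k)$ gives $|1/w_k|_{k+1}\le2/\sigma_k$. By (6),
$$|v_{k+1}|_{k+1}\le\Big(1+\frac2{\sigma_k^2}\Big)|v_k|_{k+1}+t_k|v_k'|_{k+1}\le\Big(1+\frac2{\sigma_k^2}\Big)|v_k|_k .\tag{7}$$

It remains to bound $|v_0|_0$. By (3), $t_i\le Ap/(\pi^2(i+1)^2)$. Euler's product for $\sinh$ states that
$$\prod_{i\ge1}\Big(1+\frac{X}{\pi^2i^2}\Big)=\sum_{j\ge0}\frac{X^j}{(2j+1)!}.$$
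So the sets of size $j$ have total weight at most $(Ap)^j/(j!)^2$. Thus (5) gives $B|v_0|_0\le\gamma/(2+2\gamma)<1/2$. We may therefore iterate (7) up to $k=n-1$. The result is $|v_n(p)|\le\gamma/(2+2\gamma)$, which is (4). $\square$

### 2.3 Support Functions Create a Jump

In this subsection and the next, $R$ is a *reference* demand that is regular on $[0,2]$, and the $R_k$ are its iterates. The game is played with a different demand $\tilde R$, and the $p_k$ belong to that game. Put $D=(2+\gamma)^2$. For some $\alpha>0$ and some integer $N\ge1$, we assume that
$$\tilde R=R\ \text{ on }[0,\alpha],\qquad (R-\tilde R)\Big(\alpha+\frac{\alpha}{4DN}\Big)\ge2\cdot4^{-N}.\tag{8}$$
So there is a tiny amount of extra demand just above the price $\alpha$. Lemma 2 applies to this game with $\ell=\alpha$.

**Lemma 4.** *If (8) holds and $\alpha u_N\le1/4$, then $p_N\big(R_N(\alpha)-4^{-N}\big)\ge\alpha$.*

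By Lemma 2, this forces $p_N$ to jump over an interval of prices just below $\alpha$.

*Proof.* **Ingredients.** Inequality (4) applies on $[0,2\alpha]$ for all $k\le N$. On this interval, define
$$S_k(p)=R_k(p)-4^{-N}-M_k\,(p-\alpha)_+^{\,N+1-k},\qquad 0\le k\le N,$$
where the coefficients are determined by
$$M_N=\frac1\alpha,\qquad M_{k+1}=\frac{\alpha\,(N+1-k)}{D\,(k+1)^2}\,M_k .$$
Each $S_k$ is less than 1 and is strictly increasing on $[0,\alpha]$. For $k<N$ it is continuously differentiable.

By (3) and (4), $\Phi'(R_k')=(1+\gamma R_k')^{-2}\ge1/(D(k+1)^2)$. Since $\Phi$ is concave, the choice of $M_{k+1}$ gives
$$T_k(p):=S_k(p)+p\,\Phi(S_k'(p))\le S_{k+1}(p)\qquad\text{whenever } k<N \text{ and } S_k'(p)\ge0 .\tag{9}$$

Call $b\in[\alpha,2\alpha]$ a *$k$-crossing* if $S_k(b)\ge0$ and $p_k(S_k(b))\ge b$. We show by induction that there is a $k$-crossing for each $k\le N$.

For $k=0$, note that
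$$M_0=\frac{D^NN!}{(N+1)\,\alpha^{N+1}}\le\Big(\frac{DN}\alpha\Big)^{N+1}.$$
At $b=\alpha+\alpha/(4DN)$, assumption (8) therefore gives $S_0(b)\ge\tilde R(b)$. So $b$ is a 0-crossing.

Now let $k<N$, and let $b$ be the smallest $k$-crossing. It exists because $p_k$ is upper semicontinuous. Write $\bar S(p)=\max_{[0,p]}S_k$.

**Step 1: The support property.** We claim that
$$p_k(x)<b\quad\Longrightarrow\quad\bar S(p_k(x))<x .\tag{10}$$
If $p_k(x)<\alpha$, then Lemma 2 gives $\bar S(p_k(x))=x-4^{-N}$. Otherwise, a failure of (10) would give some $p\in[\alpha,p_k(x)]$ with $S_k(p)\ge x$. Then $p_k(S_k(p))\ge p_k(x)\ge p$, so $p$ would be a smaller crossing.

Likewise, any $p\in[\alpha,b)$ with $S_k(p)\ge S_k(b)$ would be a smaller crossing. Hence $\bar S(b)=S_k(b)$ and $S_k'(b)\ge0$.

**Step 2: A residual for the preceding firm.** Let $r$ be the maximum of $T_k$ on the compact set $\{p\in[0,b]:S_k'(p)\ge0\}$. On $[0,\alpha]$ we have $T_k=R_{k+1}-4^{-N}$, which is increasing. So the maximum is attained at some $b'\in[\alpha,b]$. By (9),
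$$S_k(b)\le r\le S_{k+1}(b')<1 .$$
For $p\in[0,b]$, let $Y(p)=r-\bar S(p)\ge0$ and $h(p)=pY(p)-\gamma Y(p)^2/2$. The function $h$ is Lipschitz, and almost everywhere
$$h'=(1+\gamma\bar S')\,\big(Y-p\,\Phi(\bar S')\big).$$
Where $\bar S'=0$, this is nonnegative. Where $\bar S'>0$, the functions $\bar S$ and $S_k$ have the same value and slope, so the last factor is $r-T_k(p)\ge0$. Thus $h$ is nondecreasing.

**Step 3: That firm keeps the price at $b$ or above.** Suppose that a maximizer $x$ of (1) at $r$ has $p_k(x)<b$. Then $x<S_k(b)=\bar S(b)$. By (10), $x=\bar S(p)$ for some $p\in(p_k(x),b)$. Since $r-x>0$, the firm earns strictly less than $h(p)$, and $h(p)\le h(b)$. But leaving the residual $S_k(b)$ earns at least $h(b)$, a contradiction.

Therefore $p_{k+1}(S_{k+1}(b'))\ge p_{k+1}(r)\ge b\ge b'$, and $b'$ is a $(k+1)$-crossing. This completes the induction.

Finally, $S_N$ decreases on $[\alpha,2\alpha]$, because $R_N'<1/\alpha$ there. For any $N$-crossing $b$ we obtain $p_N(S_N(\alpha))\ge p_N(S_N(b))\ge\alpha$. $\square$

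### 2.4 The Jump Persists

A firm facing a jump can restrain its output to keep the price high, or produce more and accept the low price. The low price becomes less attractive as followers are added. The next lemma shows that restraint prevails.

**Lemma 5.** *There is an absolute constant $\Lambda\in\mathbb N$ with the following property. Suppose that (8) holds, that $N\ge2+\gamma$, that $\gamma u_N\ge2$, and that $\alpha u_{\Lambda N}\le1/4$. Then for every $n$, every equilibrium price is at least $\alpha$.*

*Proof.* Define
$$\rho_k=\inf\big(\{r:p_k(r)\ge\alpha\}\cup\{1\}\big),\qquad a_k=p_k(\rho_k-),\qquad\delta_k=1-a_k/\alpha .$$
By Lemma 1, $\rho_k$ is positive and nondecreasing in $k$, and $a_k\in(0,\alpha]$ is nonincreasing. By Lemma 2,
$$R_k(a_k)=\rho_k,\qquad u_ka_k\le2,\qquad u_ka_k/2\le\rho_k\le2u_ka_k .\tag{11}$$
Lemma 4 gives $4^{-N}\le R_N(\alpha)-R_N(a_N)\le2u_N\alpha\,\delta_N\le\delta_N$.

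Fix $k\ge N$. Write $a=a_{k+1}$, $w=1+\gamma R_k'(a)$ and $y=a\,\Phi(R_k'(a))$, so that $\gamma y=a(1-1/w)$. The assumptions on $N$, with (3) and (4), give $2\le w\le2k$.

A firm with $k$ followers and residual $r<\rho_{k+1}$ could secure a price of at least $\alpha$ with any output $z\in[0,r-\rho_k]$. Its optimal choice is described by Lemma 2. Comparing the two and letting $r\uparrow\rho_{k+1}$ yields
$$\alpha z-\tfrac\gamma2z^2\le ay-\tfrac\gamma2y^2\qquad\text{for } 0\le z\le\rho_{k+1}-\rho_k .\tag{12}$$
(The case $z=0$ is trivial.)

**Step 1: The jump widens.** Let $G=\gamma\,(R_k(a_k)-R_k(a))/\alpha$. By (4), $\gamma R_k'\le w$ on $[a,a_k]$. Hence
$$0\le G\le w\,(\delta_{k+1}-\delta_k).$$
Substitute $z=\rho_{k+1}-\rho_k=y-\alpha G/\gamma$ into (12). With $\delta=\delta_{k+1}$, this gives
$$\delta\,(1-\delta)\Big(1-\frac1w\Big)\le G\delta+\frac Gw+\frac{G^2}2 .$$

Suppose $a_{k+1}\ge\alpha/32$. Then the left side is at least $\delta/64$, so one of the three terms on the right is at least $c\delta$, where $c=1/192$. In each case $G\ge c\min\{w\delta,\sqrt\delta\}$. Consequently
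$$\delta_{k+1}\ge\frac{\delta_k}{1-c}\qquad\text{or}\qquad\sqrt{\delta_{k+1}}-\sqrt{\delta_k}\ge\frac c{4k}.$$

For $k\ge N$, the sequence $\delta_k$ is nondecreasing and lies in $[4^{-N},1]$. So the first alternative occurs at most $N\log(4)/c$ times, and these indices contribute at most $\log(4)/c$ to $\sum1/k$. The indices satisfying the second alternative contribute at most $4/c$.

Choose $\Lambda$ with $\log\Lambda>6/c$. Since $\sum_{k=N}^{\Lambda N-1}1/k\ge\log\Lambda$, some index in this sum satisfies neither alternative. Hence $a_{N'}<\alpha/32$ for $N'=\Lambda N$.

**Step 2: The residual needed for a high price stays small.** Let $k\ge N'$. The right side of (12) is at most $a^2/(2\gamma)$. Since $a<\alpha$, the left side exceeds this at $z=a^2/(\gamma\alpha)$. Therefore
$$\rho_{k+1}-\rho_k\le\frac{a^2}{\gamma\alpha}\le\frac{a_ka_{k+1}}{\gamma\alpha}.$$
Using (11) and $\gamma(u_{k+1}-u_k)\ge1/2$, we obtain
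$$\frac1{\rho_k}-\frac1{\rho_{k+1}}\le\frac4{\gamma\alpha\,u_ku_{k+1}}\le\frac8\alpha\Big(\frac1{u_k}-\frac1{u_{k+1}}\Big).$$
By (11) and Step 1, $1/\rho_{N'}\ge16/(\alpha u_{N'})$. Summing gives $1/\rho_k\ge8/(\alpha u_{N'})\ge32$ for all $k\ge N'$.

So $\rho_n\le1/32$ for every $n$, and thus $p_n(1-)\ge\alpha$. Lemma 1(ii) completes the proof. $\square$

## 3 Applications

### 3.1 Below the Threshold

**Theorem 1.** *There are $L_0,\varepsilon_0>0$, depending only on $\gamma$, for which the following holds.*

*(i) Suppose $d_{3,L_0}(Q)\le\varepsilon_0$. Then for every $n$ the equilibrium is unique, all policies are smooth, and every firm's first-order condition holds. The price satisfies $|1/p-u_n|\le1/2$, so $p\sim\gamma/n$.*

*(ii) Suppose only that $Q'(0)=-1$ and that $d_{s,L}(Q)<\infty$ for some $s<3$ and some $L$. Then there is $\ell>0$, independent of $n$, such that every firm's first-order condition holds in every equilibrium with price below $\ell$.*

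*Proof.* We verify (5). By (3), $u_np\le4$ implies $np\le4(1+\gamma)$. Also $j!\le n^j$ for $1\le j\le n$.

(i) Let $L_0=1/(8A(1+\gamma))$ and $\varepsilon_0=1/(4B(1+\gamma))$. The $j$-th term in (5) is at most
$$\varepsilon_0\,(AL_0p)^j\,j!\le\varepsilon_0\,2^{-j}.$$
So $R$ is regular on $[0,2]$ by Lemma 3. All prices are below 2, because $R(2)>1$. Lemma 2 therefore applies in every subgame.

A firm with $k$ followers and residual $r$ must leave the residual $R_k(R_{k+1}^{-1}(r))$, where the inverse is taken on the price range in (4). This choice is unique and smooth in $r$. For $r>0$ it is an interior maximum of a smooth objective, so the first-order condition holds. The equilibrium price solves $R_n(p)=1$, and (4) gives the stated bound.

(ii) We may assume $2\le s<3$. For $j\ge1$, the $j$-th term in (5) is at most
$$d_{s,L}(Q)\,\big(ALp\,n^{s-2}\big)^j\le d_{s,L}(Q)\,\big(AL(4+4\gamma)^{s-2}p^{3-s}\big)^j .$$
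The term with $j=0$ is $|e(p)|$, and $e(0)=0$. So the sum tends to zero with $p$, uniformly in $n$. Thus $R$ is regular on some interval $[0,\ell]$, and Lemmas 1 and 2 give the conclusion. $\square$

### 3.2 Above the Threshold

Jumps in the policies do not by themselves invalidate first-order conditions. The lesson of Clausen and Strub is that optimal choices often avoid the points where policies misbehave. In the next theorem, they do not.

**Theorem 2.** *There are $L_1,c_1>0$, depending only on $\gamma$, for which the following holds. For every $\varepsilon\in(0,1/2)$ there are a demand function $Q$, with $Q''<0$ and $d_{3,L_1}(Q)\le\varepsilon$, and a number $K$ such that, for every $n$ and every equilibrium:*

*(i) the price is at least $c_1/\log(1/\varepsilon)$;*

*(ii) all but at most $K$ firms choose an output at which both their followers' total output and their own profit are discontinuous.*

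*Proof.* **Ingredients.** We use two auxiliary functions. The first supplies the extra demand in (8). Let $\psi(x)=\exp(-x^{-1/2})$ for $x>0$, and $\psi(x)=0$ otherwise.

On the complex circle $|z-x|=x/2$ we have $\operatorname{Re}z^{-1/2}\ge x^{-1/2}/2$. Cauchy's estimate and the inequality $\exp(-t)\le(2j)!/t^{2j}$ give
$$|\psi^{(j)}(x)|\le j!\,(2/x)^j\exp(-x^{-1/2}/2)\le8^j\,j!\,(2j)!\le32^j(j!)^3 .\tag{13}$$
The Taylor series of $\psi$ has a positive radius of convergence at every point. At $x=0$ it is the zero series.

The second function is a lacunary series of the classical nowhere-analytic kind. Let $\nu_i=2^{2^i}$ and
$$g_m(p)=\sum_{i=1}^m\exp(-\nu_i)\sin(\nu_i^2p),\qquad m\in\mathbb N\cup\{\infty\}.$$
Uniformly in $m$,
$$|g_m^{(j)}|\le\sum_i\nu_i^{2j}\exp(-\nu_i)\le4^j(2j)!\sum_i\exp(-\nu_i/2)\le16^j(j!)^2 .\tag{14}$$
Moreover, every derivative of $g_m$ converges uniformly to that of $g_\infty$.

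The Taylor series of $g_\infty$ has radius zero at every $p$. To see this, let $\nu=\nu_i$. For some $j\in\{\nu,\nu+1\}$, the $j$-th derivative of the $i$-th term has modulus at least $\nu^{2\nu}\exp(-\nu)/2$ at $p$. The earlier terms contribute at most $\nu^{\nu+1}$. The later terms contribute at most the constant $\sum_{\mu\ge1}\mu^{2\sqrt\mu+2}\exp(-\mu)$. So $(|g_\infty^{(j)}(p)|/j!)^{1/j}$ is unbounded.

**Step 1: Construct demand.** With $\Lambda$ from Lemma 5, set
$$\kappa=\frac{\gamma}{4\Lambda(1+\gamma)},\qquad\lambda=\frac{4D}\kappa,\qquad L_1=256\lambda .$$
For an integer $N$ to be chosen, let $\alpha=\kappa/N$. Define the reference demand and the actual demand by
$$R^m(p)=p+\theta\,\big(Cp^2+g_m(p)\big),\qquad\tilde R^m(p)=R^m(p)-\theta\,\psi\big(\lambda(p-\alpha)\big).$$
By (13) and (14), we can fix $C$, depending only on $\gamma$, so that $(\tilde R^m)''>0$ for all $m$, $N$ and $\theta>0$. The same bounds, with $(j+1)^3\le8^j$, show that
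$$d_{3,L_0}(1-R^m)\le C'\theta,\qquad d_{3,L_1}(1-\tilde R^m)\le C'\theta,$$
where $C'$ depends only on $\gamma$.

Take $\theta=\min\{\varepsilon,\varepsilon_0\}/C'$. Then $R^m$ is regular on $[0,2]$, by the proof of Theorem 1(i). Also $Q=1-\tilde R^m$ is a demand function with $Q''<0$ and $d_{3,L_1}(Q)\le\varepsilon$.

**Step 2: Bound the price.** Let $N$ be the smallest integer with
$$N\ge2+\gamma,\qquad\gamma u_N\ge2,\qquad\theta\exp(-N)\ge2\cdot4^{-N}.$$
Then $N$ is at most $\log(1/\varepsilon)$ times a constant depending on $\gamma$. By (3), $\alpha u_{\Lambda N}\le1/4$. Since $\lambda\alpha/(4DN)=N^{-2}$ and $\psi(N^{-2})=\exp(-N)$, assumption (8) holds.

By Lemma 5, every equilibrium price is at least $\alpha=\kappa/N$. This proves (i) for every $m$.

**Step 3: Place the jumps on the equilibrium path.** The Taylor series of $\tilde R^\infty$ has radius zero everywhere. For finite $m$, the function $\tilde R^m$ is built from polynomials, sines on bounded intervals, square roots and exponentials. So Lemma 6 in Appendix A applies with $\eta=\alpha/2$.

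It provides a finite $m$ and an index $k_0$ such that, for $k\ge k_0$, the function $p_k$ takes only finitely many values in $[\alpha/2,2]$. Fix this $m$.

Consider any equilibrium and any firm with $k\ge k_0$ followers. Suppose it produces $y>0$ and leaves the residual $x$. By Lemma 1, the price is $p_k(x)\ge\alpha$.

If $p_k$ is left-continuous at $x$, then it is constant just to the left of $x$. Optimality in (1) then requires $\gamma y\ge p_k(x)\ge\alpha$. Total output is at most 1, so at most $\gamma/\alpha$ firms are in this position.

Every other such firm has $p_k(x-)<p_k(x)$. By Lemma 1(ii), any increase in its output lowers the price by at least $p_k(x)-p_k(x-)$. So its followers' total output and its own profit both jump. This proves (ii) with $K=k_0+\gamma/\alpha$. $\square$

### 3.3 The Threshold

Call a pair $(s,L)$ of positive numbers *sufficient* if there is an $\varepsilon>0$ with the following property. For every strictly concave demand function with $d_{s,L}(Q)\le\varepsilon$, and for every $n$, all first-order conditions hold in every equilibrium.

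**Theorem 3.** *Fix any $\gamma>0$. Every pair with $s<3$ is sufficient, and no pair with $s>3$ is. The pair $(3,L)$ is sufficient if $L\le L_0$, and is not sufficient if $L\ge L_1$.*

*Proof.* If $s<s'$, then $L^j(j!)^s/\big((L')^j(j!)^{s'}\big)$ is bounded in $j$ for any $L$ and $L'$. So $d_{s',L'}$ is at most a constant multiple of $d_{s,L}$. The same is true if $s=s'$ and $L\le L'$. The claims now follow from Theorems 1(i) and 2. $\square$

## 4 Conclusion

The demand functions in Theorem 2 are smooth, have strictly concave inverses, and are paired with strictly convex costs. They therefore meet the smoothness and curvature assumptions of Clausen and Strub's duopoly theorem. Yet first-order conditions fail for all but a bounded number of firms in a long chain, even without capacity constraints or discrete choices. Near linear demand, no bound on finitely many derivatives prevents this. A growth condition on all derivatives does, and the critical growth is $(j!)^3$.

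Our constants are crude, and the bound $K$ comes from a compactness argument. The results thus identify the critical exponent, but not the size of the effect in a market with few firms. We have not determined the critical value of $L$ at order 3, or the threshold for costs that are not quadratic.

## A Finite Price Ranges

We use a theorem of van den Dries and Miller (1994). Call a set or function *definable* if it can be described by a first-order formula over the real numbers using real constants, arithmetic, order, the exponential function, and analytic functions restricted to compact boxes. Their theorem states that every definable subset of $\mathbb R$ is a finite union of points and intervals.

**Lemma 6.** *Let $\eta\in(0,2)$. Suppose that definable demands $\tilde R^m$ converge to a demand $\tilde R^\infty$, with every derivative converging uniformly. Suppose also that the Taylor series of $\tilde R^\infty$ has radius zero at every point. Then there is a $k_0$ such that, for all large $m$ and all $k\ge k_0$, the function $p_k$ belonging to $\tilde R^m$ takes finitely many values in $[\eta,2]$.*

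*Proof.* For any demand $R$, with iterates (2), define
$$E_0=\{p\in[\eta,2]:R(p)\le1\},\qquad E_{k+1}=\{p\in E_k:R_k'(p)\ge0,\ R_{k+1}(p)\le1\}.$$
The condition $R_k'(p)\ge0$ keeps the denominator in (2) away from zero near $p$. By induction, $R_k$ is smooth near $E_k$, and the sets $E_k$ are compact and nested.

**Step 1: Intervals of prices lie in $E_k$.** Suppose the range of $p_k$ contains an open interval $I\subseteq[\eta,2]$. We claim that $I\subseteq E_k$, and that for $p\in I$ the only solution of $p_k(r)=p$ is $r=R_k(p)$.

This is clear for $k=0$. Suppose $I$ lies in the range of $p_{k+1}$. Then it lies in the range of $p_k$. By induction, $R_k$ inverts $p_k$ on $I$, so $R_k'\ge0$ there.

If $p_{k+1}(r)=p\in I$, then the largest maximizer of (1) is $R_k(p)<r$. So $p$ is a local maximizer of
$$q\mapsto q\,(r-R_k(q))-\tfrac\gamma2\,(r-R_k(q))^2 .$$
Differentiating gives $R_{k+1}(p)=r\le1$, which proves the claim.

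**Step 2: Points in every $E_k$ have convergent Taylor series.** Let $p\in\bigcap_kE_k$. The sequence $R_k(p)$ is nondecreasing and bounded, so its increments $y_k$ tend to zero. Also $p-\gamma y_k=p/(1+\gamma R_k'(p))>0$ for each $k$. Hence $\inf_k(p-\gamma y_k)>0$.

Rearranging (2) shows that, for each $k$ and all $q$ near $p$,
$$R_k'(q)=\frac{R_{k+1}(q)-R_k(q)}{q-\gamma\,\big(R_{k+1}(q)-R_k(q)\big)} .\tag{15}$$
View (15) as a differential equation in the complex Banach space $\ell^\infty$. Its right side is bounded and holomorphic near the initial point $\big(p,(R_k(p))_k\big)$. Picard iteration therefore gives a holomorphic solution through this point.

Repeated differentiation of (15) determines every derivative of every coordinate at $p$ from the initial point alone. So $R=R_0$ has the same Taylor series at $p$ as the zeroth coordinate of the holomorphic solution. This series has a positive radius of convergence.

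**Step 3: Pass to finite $m$.** For $\tilde R^\infty$, Step 2 shows that $\bigcap_kE_k$ is empty. By compactness, some $E_{k_0}$ is empty.

The set $E_{k_0}$ is then also empty for $\tilde R^m$ when $m$ is large. Otherwise, points of these sets would accumulate at some $p$. The defining inequalities are weak, and they involve rational functions of the price and finitely many derivatives of demand. Their denominators are products of terms $1+\gamma R_i'\ge1$. So the inequalities pass to the limit, placing $p$ in the empty set $E_{k_0}$ of $\tilde R^\infty$.

For large $m$, Step 1 now shows that the range of $p_{k_0}$ contains no open subinterval of $[\eta,2]$. This range is definable, because (1) defines $p_{k+1}$ from $p_k$ by a first-order formula. It therefore meets $[\eta,2]$ in a finite set. By Lemma 1(i), the same holds for every $k\ge k_0$. $\square$

## References

Anderson, S. P. and Engers, M. (1992). Stackelberg versus Cournot oligopoly equilibrium. *International Journal of Industrial Organization*, 10, 127–135.

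Badev, A., Pavlov, M. and Zlatanov, B. (2026). Equilibrium in the canonical Stackelberg triopoly via response functions and fixed point theory. arXiv:2604.26487.

Boyer, M. and Moreaux, M. (1986). Perfect competition as the limit of a hierarchical market game. *Economics Letters*, 22, 115–118.

Clausen, A. and Strub, C. (2020). Reverse calculus and nested optimization. *Journal of Economic Theory*, 187, 105019.

Crandall, M. G. and Lions, P.-L. (1983). Viscosity solutions of Hamilton–Jacobi equations. *Transactions of the American Mathematical Society*, 277, 1–42.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 19–56.

Hinnosaar, T. (2021). Stackelberg independence. *Journal of Industrial Economics*, 69. arXiv:1903.04060.

Hinnosaar, T. (2024). Optimal sequential contests. *Theoretical Economics*, 19. arXiv:1802.04669.

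Kahana, N. and Klunover, D. (2018). Sequential lottery contests with multiple participants. *Economics Letters*, 163, 126–129.

Komatsu, H. (1973). Ultradistributions I: Structure theorems and a characterization. *Journal of the Faculty of Science, University of Tokyo, Section IA*, 20, 25–105.

Nirenberg, L. (1972). An abstract form of the nonlinear Cauchy–Kowalewski theorem. *Journal of Differential Geometry*, 6, 561–576.

Robson, A. J. (1990). Stackelberg and Marshall. *American Economic Review*, 80, 69–82.
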